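# Regret under Evolving Feature Data Streams: A Proof by One Square

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of the main theorem of Zhou, Yin and Wang [1, Proposition 1], the regret bound for their kernel algorithm OLEF-KL. We add one square to the regret and expand it. The expansion has four terms, and each is at most the corresponding term of their bound. The resulting inequality is stronger, since it does not grow with the number of feature evolutions.

Three claims in [1] need care, and Section S3-B gives a counterexample for each. The comparator, although written $g_t$ there, must be a fixed classifier. The claim about the learning rate $1/\sqrt t$ needs the convention of [1] that $H$ bounds the learner's hypotheses too. The secondary result on exponential decay [1, Proposition 2] is false as stated, and we prove a corrected version.

**CONTENTS**

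- S1 Symbols and Description
- S2 Theoretical Proofs
- S3 Scope of the Guarantees
  - S3-A Regret under Dimension Adjustment
  - S3-B Counterexamples
- S4 Comparison with Earlier Analyses
- References

## S1. SYMBOLS AND DESCRIPTION

| Symbols | Description |
|---|---|
| $T$, $(\mathbf x_t,y_t)$ | Length of the stream; sample and label in round $t$. |
| $N$ | Number of rounds in which the feature set changes. |
| $T_N$ | The last such round, with $T_N=0$ if $N=0$. |
| $\Pi_t$ | Adjustment of a stored sample to the feature set of round $t$. |
| $J_{\tau,t}\in[0,1]$ | Jaccard weight carried by sample $\tau$ in round $t$. |
| $\mathcal K$ | Positive semidefinite kernel, with $\mathcal K(\mathbf x,\mathbf x)\le1$ on samples and adjusted samples. |
| $\mathcal H$, $\langle\cdot,\cdot\rangle$ | Reproducing kernel Hilbert space of $\mathcal K$; its inner product. |
| $f_t$, $g$, $H$ | Learner's classifier; comparator; bound on the norm of $g$. |
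| $\ell_t(p)$ | Loss of the prediction $p$ on the label $y_t$, convex and $L$-Lipschitz in $p$. |
| $a_t\in[-L,L]$ | Subgradient of $\ell_t$ at $f_t(\mathbf x_t)$ used by the learner. |
| $z_t=a_t\mathcal K(\mathbf x_t,\cdot)$ | Gradient in round $t$. |
| $\eta$, $\rho$ | Learning rate; decay factor. |

Equation numbers beginning with S refer to [1].

## S2. THEORETICAL PROOFS

Proposition 1 below is the main theorem, which concerns the algorithm without decay. Proposition 2 is the corrected bound with decay.

We take the algorithm from Eqs. (S2) and (S8) of [1]. Its classifier is a sum of stored terms,

$$
f_t=-\eta\sum_{\tau<t}z_{\tau,t},\qquad z_{\tau,t}=a_\tau J_{\tau,t}\,\mathcal K(\Pi_t\mathbf x_\tau,\cdot), \tag{1}
$$

and its update is

$$
f_{t+1}=f_t-\eta z_t+\Phi_t . \tag{2}
$$

Each of the $N$ evolutions contributes one correction $\Phi_t=\eta\sum_{\tau<t}\Delta J_{\tau,t}\,a_\tau\mathcal K(\Pi_t\mathbf x_\tau,\cdot)$, where $t\le T_N$ and $\Delta J_{\tau,t}\in[-1,1]$ is a difference of two weights. Such a correction has norm at most $\eta LT_N$. All other $\Phi_t$ are zero.

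Write $w_\tau=z_{\tau,T+1}$ for the term stored for sample $\tau$ at the end of the run. The vectors $z_t$, $z_{\tau,t}$ and $w_t$ all have norm at most $L$. A sample enters the model unadjusted and with weight 1, and stored terms change only when the features do. Hence

$$
w_t=z_t\quad\text{and}\quad w_\tau=z_{\tau,t}\ \ (\tau<t)\qquad\text{whenever }t>T_N. \tag{3}
$$

Let $R_T(g)=\sum_{t=1}^T\big[\ell_t(f_t(\mathbf x_t))-\ell_t(g(\mathbf x_t))\big]$. The inequality of [1, Proposition 1] is

$$
R_T(g)\le\frac{H^2}{2\eta}+\eta L^2T+NLHT_N+\eta NL^2T_N^2 . \tag{4}
$$

**Proposition 1:** Let $g\in\mathcal H$ and $\|g\|\le H$.

(a) For every constant learning rate $\eta>0$,

$$
R_T(g)\le\frac{H^2}{2\eta}+\frac{\eta L^2T}{2}+\min\{N,2\}\,LHT_N+\eta L^2T_N^2 . \tag{5}
$$

In particular, (4) holds.

(b) If the learning rate is $\eta_t=1/\sqrt t$ and, as in [1], $H$ also bounds every $\|f_t\|$, then

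$$
R_T(g)\le(2H^2+L^2)\sqrt T+2LHT_N .
$$

**Proof 1 (Proof of Proposition 1):** By convexity and the reproducing property, $R_T(g)\le\sum_t\langle z_t,f_t-g\rangle$.

(a) Add the nonnegative number $\frac1{2\eta}\big\|g+\eta\sum_tw_t\big\|^2$ to this sum, substitute (1), and expand:

$$
R_T(g)\le\frac{\|g\|^2}{2\eta}+\frac\eta2\sum_t\|w_t\|^2+\Big\langle g,\sum_t(w_t-z_t)\Big\rangle+\eta\sum_{\tau<t\le T}\Big(\langle w_\tau,w_t\rangle-\langle z_{\tau,t},z_t\rangle\Big). \tag{6}
$$

The first two terms are at most $H^2/(2\eta)$ and $\eta L^2T/2$. In the last two sums, every summand with $t>T_N$ vanishes by (3). The last sum therefore has at most $T_N^2/2$ nonzero summands, each at most $2L^2$. Likewise, $\sum_t(w_t-z_t)$ has norm at most $2LT_N$. Summing (2) shows that this vector equals $-\eta^{-1}\sum_t\Phi_t$, so its norm is also at most $NLT_N$. The Cauchy–Schwarz inequality gives (5).

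(b) Each round $t\le T_N$ contributes at most $2LH$. For $t>T_N$ we have $f_{t+1}=f_t-z_t/\sqrt t$. With $D_t=\|f_t-g\|^2\le4H^2$, this gives

$$
\langle z_t,f_t-g\rangle=\frac{\sqrt t}{2}(D_t-D_{t+1})+\frac{\|z_t\|^2}{2\sqrt t}.
$$

Over $T_N<t\le T$, the first terms total at most $2H^2\sqrt T$ by summation by parts, and the second terms total at most $L^2\sqrt T$. ■

**Remark 1:** For fixed $H$ and $L$, part (a) with $\eta=1/\sqrt T$ and part (b) both give regret $\mathcal O(\sqrt T)$ whenever $T_N=\mathcal O(\sqrt T)$, whatever the value of $N$. This includes the regime of [1], in which the evolutions are fixed and $T\to\infty$.

**Remark 2:** In [1], the symbol table applies $H$ to every hypothesis, and Eqs. (S13) and (S19) use it for the iterates. Part (a) needs no bound on the iterates. Example 2 shows that part (b) cannot do without one.

We now turn to decay, where every stored coefficient is also multiplied by $\rho$ in each round:

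$$
f_t=-\eta\sum_{\tau<t}\rho^{\,t-1-\tau}z_{\tau,t}. \tag{7}
$$

For $t>T_N$ this gives $f_{t+1}=\rho f_t-\eta z_t$, which is Eq. (S18).

**Proposition 2:** Let $0\le\rho<1$, $\eta>0$ and $\|g\|\le H$. The classifiers (7) satisfy

$$
R_T(g)\le\frac{H^2}{2\eta}+\frac{3\eta L^2T}{2}+\frac{(1-\rho)H^2T}{2\eta}+2LHT_N+\eta L^2T_N^2 . \tag{8}
$$

**Proof 2 (Proof of Proposition 2):** By (7), $\|f_t\|\le\eta L(t-1)$ and $(1-\rho)\|f_t\|\le\eta L$. The first bound shows that the rounds $t\le T_N$ contribute at most $LHT_N+\eta L^2T_N^2/2$ to $\sum_t\langle z_t,f_t-g\rangle$.

Put $D_t=\|f_t-g\|^2$. Convexity of the squared norm gives $\|\rho f_t-g\|^2\le\rho D_t+(1-\rho)H^2$. Thus, for $t>T_N$,

$$
\begin{aligned}
D_{t+1}&=\|\rho f_t-g\|^2-2\eta\langle z_t,f_t-g\rangle+2\eta(1-\rho)\langle z_t,f_t\rangle+\eta^2\|z_t\|^2\\
&\le D_t+(1-\rho)H^2-2\eta\langle z_t,f_t-g\rangle+3\eta^2L^2 .
\end{aligned}
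$$

Sum over $t>T_N$, divide by $2\eta$, and use $D_{T_N+1}\le(H+\eta LT_N)^2$. Adding the contribution of the earlier rounds gives (8). ■

**Remark 3:** In the regime of Remark 1, the bound (8) is $\mathcal O(\sqrt T)$ for $\eta=1/\sqrt T$ and $1-\rho=\mathcal O(1/T)$. The faster decay proposed in [1] can cause linear regret (Example 3).

## S3. SCOPE OF THE GUARANTEES

The proofs above do not depend on this section.

### A. Regret under Dimension Adjustment

The update (2), which follows [1], records the change of weights at an evolution. It does not record any change of the classifier caused by moving a support vector from $\mathbf x_\tau$ to $\Pi_t\mathbf x_\tau$. If that move does change the classifier, then (1) and (3) remain valid but (2) may fail.

Proof 1(a) used (2) only to obtain the $N$ in $\min\{N,2\}$. Without (2), it still gives (5) with the coefficient 2, for every kernel and every adjustment map. So (4) still holds whenever $N\ne1$. Part (b) is unaffected. For the two kernels used in [1], the same square covers $N=1$ as well.

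**Proposition 3:** Represent the samples in a common Euclidean space with absent features equal to zero, and let $\Pi_t$ be the coordinate projection onto the current features. Let $\mathcal K$ be the linear kernel or the Gaussian kernel $\exp(-\|\mathbf x-\mathbf x'\|^2/\sigma)$. Without assuming (2), the classifiers (1) satisfy, for $\|g\|\le H$,

$$
R_T(g)\le\frac{H^2}{2\eta}+\eta L^2T+LHT_N+\eta L^2T_N^2 .
$$

**Proof 3 (Proof of Proposition 3):** Inequality (6) holds for arbitrary vectors $w_1,\dots,w_T\in\mathcal H$. It suffices to choose them so that:

1. For $t>T_N$, we have $w_t=z_t$ and $w_\tau(\mathbf x_t)=z_{\tau,t}(\mathbf x_t)$ for all $\tau<t$.
2. For all $t$, we have $\|w_t\|^2\le2L^2$ and $\|w_t-z_t\|\le L$, and each summand in the last sum of (6) is at most $2L^2$.

The first condition makes the summands with $t>T_N$ vanish as before, and the second bounds the rest. Write $\Pi=\Pi_T$ and $J_\tau=J_{\tau,T+1}$. For $t>T_N$ we have $\Pi\mathbf x_t=\mathbf x_t$ and $J_t=1$.

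*Case 1: linear kernel.* Take $w_\tau=J_\tau z_\tau$. The first condition follows from $\mathbf x_\tau^\top\Pi\mathbf x_t=(\Pi\mathbf x_\tau)^\top\mathbf x_t$, and the second from $0\le J_\tau\le1$.

*Case 2: Gaussian kernel.* Let $c_\tau=\mathcal K(\mathbf x_\tau,\Pi\mathbf x_\tau)\in(0,1]$, so that $c_t=1$ for $t>T_N$. By Pythagoras' theorem, $\mathcal K(\mathbf x_\tau,\Pi\mathbf x)=c_\tau\mathcal K(\Pi\mathbf x_\tau,\Pi\mathbf x)$ for every $\mathbf x$. Hence the vectors

$$
w_\tau=z_\tau+a_\tau(J_\tau-c_\tau)\,\mathcal K(\Pi\mathbf x_\tau,\cdot)
$$

satisfy the first condition, and $\|w_\tau-z_\tau\|\le L$. The same identity gives, for all $\tau$ and $t$,

$$
\langle w_\tau,w_t\rangle=a_\tau a_t\big[\mathcal K(\mathbf x_\tau,\mathbf x_t)+(J_\tau J_t-c_\tau c_t)\,\mathcal K(\Pi\mathbf x_\tau,\Pi\mathbf x_t)\big].
$$

The bracket lies in $[-1,2]$, while $\langle z_{\tau,t},z_t\rangle$ is $a_\tau a_t$ times a number in $[0,1]$. The second condition follows. ■

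### B. Counterexamples

Examples 1–3 have $N=0$. They use the linear kernel on $[-1,1]$ and the hinge loss $\ell_t(p)=\max\{0,1-y_tp\}$, so $L=1$.

**Example 1 (a moving comparator).** Let $x_t=1$, and choose $y_t\in\{-1,1\}$ with $y_tf_t(x_t)\le0$. The learner loses at least 1 in each round. The classifiers $g_t(x)=y_tx$ have norm 1 and lose nothing. The regret against them is at least $T$, whereas the right side of (4) is $\frac32\sqrt T$ for $\eta=1/\sqrt T$. Thus $g_t$ in [1] cannot denote an arbitrary sequence. The telescoping sums in [1] also treat it as fixed.

**Example 2 (the rate $1/\sqrt t$ without a bound on the iterates).** This adapts the lower bound of Orabona and Pál [6, Theorem 3] to the hinge loss. Let $T=2n$ and $x_t=\varepsilon$, where $\varepsilon^2=1/(4\sqrt n)$. Let $y_t=1$ for $t\le n$ and $y_t=-1$ afterwards. Then $|f_t(x_t)|\le2\varepsilon^2\sqrt T<1$, so $a_t=-y_t$ throughout. Therefore

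$$
R_T(0)=-\varepsilon^2\sum_{\tau<t\le T}\frac{y_\tau y_t}{\sqrt\tau}
=\varepsilon^2\Big(\sum_{\tau=1}^{n}\sqrt\tau-\sum_{\tau=n+1}^{2n}\frac{2n-\tau}{\sqrt\tau}\Big)
\ge\varepsilon^2\Big(\frac23-\frac12\Big)n^{3/2}=\frac T{48}.
$$

**Example 3 (the decay bound of [1]).** For $N=0$, Proposition 2 of [1] asserts

$$
R_T(g)\le H^2/\eta+\eta L^2T+(1-\rho)LHT,
$$

and regret $\mathcal O(\sqrt T)$ for $\eta_t=1-\rho_t=1/\sqrt t$. Take $x_t=1/2$, $y_t=1$ and $g(x)=2x$, so that $H=2$ and $g$ has zero loss. Whenever $\eta_t=1-\rho_t\in(0,1]$, the slope $s_t$ of $f_t$ satisfies

$$
s_1=0,\qquad s_{t+1}=\rho_ts_t+(1-\rho_t)/2 .
$$

It stays in $[0,1/2]$. Hence every iterate has norm at most $H$, and yet $R_T(g)\ge3T/4$. This refutes the asserted rate. It also refutes the asserted inequality for $T\ge88$, since its right side is $7\sqrt T$ when $\eta=1-\rho=1/\sqrt T$. The cause is the term $(1-\rho)H^2T/(2\eta)$, which is present in Eq. (S21) but missing from Eq. (S25).

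**Example 4 (a general kernel without (2)).** The kernel in Proposition 3 cannot be arbitrary. On $\mathbb R^2$, let $\varphi(u,v)=\cos\pi u$ and $\mathcal K(\mathbf x,\mathbf x')=\varphi(\mathbf x)\varphi(\mathbf x')$. Use $\ell_t(p)=-y_tp$ and $\eta=1$.

In rounds 1–4, let $\mathbf x_t=(1,0)$ and $y_t=-1$. In round 5 the first feature disappears, and the old samples receive weight $1/2$. From then on, let $\mathbf x_t=(0,0)$ and $y_t=1$. Thus $N=1$ and $T_N=5$.

The classifier $s\varphi$ has norm $|s|$ and loss $-s$ in every round. By (1), $f_t=(t-1)\varphi$ for $t\le4$ and $f_t=(t-7)\varphi$ for $t\ge5$. For $T=200$ and $g=200\varphi$, the regret is $21276$, while the right side of (4) is $21225$.

## S4. COMPARISON WITH EARLIER ANALYSES

The closest earlier work, and the ideas taken from it, are as follows.

- **OLEF-KL** [1]: This is the only earlier argument for (4) that we know. It runs through Eqs. (S2)–(S16). It separates rounds with and without evolution, derives a potential inequality for each kind, estimates two perturbation terms, and telescopes. Proof 1(a) replaces these steps by the single expansion (6) and invokes no earlier regret bound.
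- **Online gradient descent** [2]: The potential $\|f_t-g\|^2$ in Proof 1(b) and Proof 2 is the standard one from Zinkevich's analysis. A natural shortcut to (4) is to bound the first $T_N$ rounds trivially and apply that analysis afterwards. As Proof 2 shows, this pays $LHT_N$ twice, so it misses (4) when $N=1$.
- **Dual analysis of gradient descent** [3], [4]: For $N=0$, adding the square is the familiar Fenchel–Young step for the quadratic regularizer, and (6) is the classical bound. What we add is the choice to build the square from the *final stored terms* $w_t$ instead of the gradients $z_t$. This choice cancels every cross term that involves a round after $T_N$.
- **Online learning with kernels** [5]: Kernel gradient descent with geometrically shrinking coefficients is due to Kivinen, Smola and Williamson, who obtain the shrinkage from a norm penalty. The third term of (8) is the cost of that penalty.
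- **Other feature-evolvable learners** [7], [8], [9]: These works prove guarantees for different algorithms, which learn a relationship between the old and new feature spaces. Their results are not used here.
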